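\documentclass{siamltex}
\usepackage{amssymb,amsfonts,amsmath}
\newcommand{\R}{\mathbb R}
\newcommand{\Cc}{\mathcal C}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title{EXPONENTIAL STABILIZATION BY CONTINUOUS POSITIONAL CONTROLS FOR SYSTEMS NONLINEAR IN THE CONTROL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $C^1$ systems $\dot x=f(x,u)$ with $r$ inputs, where $f(0,0)=0$ and $f_u(0,0)$ has rank $r$. For $r\ge2$ we prove that local exponential stabilization by a continuous time-invariant feedback vanishing at the origin is possible if and only if two conditions hold. One is the classical index condition. The other is a spectral condition on $f_x(0,0)$ and a convex cone generated by the vectors $f(0,u)$. We also find the supremum of the attainable decay rates. For $r=1$ the same is true if $f$ is analytic, its zero set has dimension at most one, and the span of the derivatives $\partial_u^kf(0,0)$ is not two-dimensional. The last restriction cannot be omitted. For chains of at least two integrators with a common input, under a convex hull condition, we give a degree criterion for global finite-time synthesis by one positional control that is smooth outside the origin. As an application, one such control stops a two-link pendulum.
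\end{abstract}

\section{Introduction}
A control which enters a system nonlinearly can move the state in more directions than it has components. Korobov, Sklyar and Skoryk \cite{KSS} used this effect to steer systems
\begin{equation}\label{chains}
y_i^{(n_i)}=H_i(z,u),\quad i=1,\ldots,m,
\end{equation}
to rest with a scalar input; here $z$ consists of the $y_i^{(j)}$, $j<n_i$. Their control is a concatenation of $m$ discontinuous positional controls. We ask when the additional directions can be exploited by \emph{one continuous} positional control. We study this question for the general system
\begin{equation}\label{sys}
\dot x=f(x,u),\quad x\in\R^n,\quad u\in\R^r,\quad f(0,0)=0.
\end{equation}

The following example shows what is at stake:
\begin{equation}\label{ex}
\dot x_1=x_1+u,\quad \dot x_2=x_2+u^3,\quad\ldots,\quad \dot x_n=x_n+u^{2n-1}.
\end{equation}
Its linearization has $n-1$ unstable uncontrollable modes, so for $n\ge2$ no $C^1$ feedback stabilizes it. A control oscillating in time produces any small average velocity. A positional control must instead take the phase of its oscillation from the state, and it must not create rest points. We shall see that for $n\ge3$ a continuous positional control stabilizes (\ref{ex}) with any prescribed exponential rate, while for $n=2$ no positive rate is attainable.

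Exponential stabilizability by $C^1$ feedback is equivalent to stabilizability of the linearization \cite{Zab}. For continuous feedback there is a necessary condition: an asymptotically stable rest point of a continuous vector field in $\R^n$ has index $(-1)^n$ \cite[\S52]{KZ}, \cite{Cor,OPM}. It implies the conditions of Brockett \cite{Bro} and Coron \cite{Cor}; see \cite{CJ,JSJ} for recent developments. Sufficient conditions are known for planar systems \cite{Kaw}, for certain triangular systems \cite{CP}, and under linear openness combined with spectral assumptions \cite{GJKM}. Smirnov \cite{Smi} studied stabilization through a linear approximation with controls in a convex cone. A smooth control Lyapunov function gives a relaxed feedback \cite{Art}, a time-varying feedback \cite{CR} and a discontinuous feedback \cite{Rif}. In general it does not give a continuous positional control \cite[\S2]{Son}.

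Our main result (Theorem~\ref{main}) is a necessary and sufficient condition for local exponential stabilizability by a continuous positional control. It consists of the index condition and a spectral condition on the first approximation with respect to the state,
$$\dot x=f_x(0,0)x+f(0,u).$$
The result holds for all $C^1$ systems with $\operatorname{rank}f_u(0,0)=r\ge2$. For $r=1$ it holds for analytic systems with $f_u(0,0)\ne0$, provided that the zero set of $f$ has dimension at most one and the span of the derivatives $\partial_u^kf(0,0)$ is not two-dimensional. For systems affine in the control the criterion reduces to the linear test, so everything gained comes from the nonlinearity in $u$. The result is one of existence, and the controls obtained may oscillate very rapidly in $x$.

In Section~\ref{s2} we study the first approximation. In Section~\ref{s3} we deform a closed-loop field of index $(-1)^n$ into an exponentially stable field of averaged velocities. Section~\ref{s4} contains two tools which turn such a deformation into a control. The first uses Gromov's convex integration and iterated convex hull extensions \cite[\S2.4]{Gro}, \cite{Spr}. The second handles the rest points of a single input system, where the control values with nonzero velocity form a disconnected set. The main result is proved in Section~\ref{s5} and illustrated in Section~\ref{s6}. In Section~\ref{s7} we return to (\ref{chains}). For $n_i\ge2$, under a convex hull condition, we determine when one step of synthesis is enough. We also show that two steps are enough if some continuous control makes $H_1$ positive.

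\section{First approximation with respect to the state}\label{s2}
In Sections \ref{s2}, \ref{s3} and \ref{s5} we assume that $f$ is $C^1$ near the origin, and that
$$A=f_x(0,0),\quad B=f_u(0,0),\quad \operatorname{rank}B=r.$$
A \emph{positional control} is a continuous function $u(x)$ defined near $0$ with $u(0)=0$. It \emph{stabilizes with rate} $\kappa>0$ if, for some $c_0$, every solution of $\dot x=f(x,u(x))$ starting near $0$ satisfies $|x(t)|\le c_0e^{-\kappa t}|x(0)|$ for $t\ge0$. The \emph{index condition} is the following.

\smallskip
(I) For some positional control $u_0$ the origin is an isolated zero of $f(x,u_0(x))$ of index $(-1)^n$.
\smallskip

Introduce the closed convex cone
$$\Cc=\bigcap_{\eps>0}\overline{\operatorname{cone}}\,\{f(0,u):|u|<\eps\},$$
where ``cone'' means the set of finite nonnegative combinations. It contains $\im B$. Call an eigenvalue $\lambda$ of $A$ \emph{immovable} if there is a row vector $\ell\ne0$ with $\ell A=\lambda\ell$ such that either $\ell=0$ on $\Cc$, or $\ell$ is real and $\ell\ge0$ on $\Cc$. Put
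$$\kappa_*=-\max\{\operatorname{Re}\lambda:\lambda\mbox{ is immovable}\},$$
with $\kappa_*=+\infty$ if there are no such eigenvalues.

Choose linear coordinates in which $Bu=(u,0)$, and take the first $r$ components of $f$ as a new control. Then
\begin{equation}\label{nf}
f(x,u)=(u,g(x,u)),\quad g_u(0,0)=0.
\end{equation}
This change preserves $\Cc$ and adds to $A$ a matrix with image in $\im B$. Since every $\ell$ as above annihilates $B$, it preserves $\kappa_*$. We use the form (\ref{nf}) in the proofs. The zero set of $f$ is then $\Gamma\times\{0\}$, where $\Gamma=\{x:g(x,0)=0\}$.

\begin{lemma}\label{nec}
If a positional control stabilizes with rate $\kappa$, then $\kappa\le\kappa_*$.
\end{lemma}

\begin{proof}
Let $\lambda$ be immovable, with row vector $\ell$. Choose $x_0$ with $\ell x_0\ne0$, and with $\ell x_0>0$ if $\ell$ is real. Let $x_k(t)$ be a solution starting at $x_0/k$, let $u_k(t)$ be the control along it, and put $\xi_k=kx_k$. Then $|\xi_k(t)|\le c_0e^{-\kappa t}|x_0|$, and uniformly in $t$ we have $u_k\to0$ and
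$$\dot\xi_k=A\xi_k+kf(0,u_k)+o(1).$$
Fix $T$ and a positive $\beta\in C^1[0,T]$. Integration by parts shows that the vectors $k\int_0^T\beta f(0,u_k)\,dt$ are bounded. By the definition of $\Cc$, their limit points belong to $\Cc$. Now
$$\ell\xi_k(T)=e^{\lambda T}\ell x_0+\ell\,k\int_0^Te^{\lambda(T-t)}f(0,u_k)\,dt+o(1).$$
If $\ell$ is real and nonnegative on $\Cc$, the integral term has nonnegative lower limit. If $\ell=0$ on $\Cc$, it tends to zero, because $e^{\lambda(T-t)}$ is a complex linear combination of positive smooth functions. In both cases $e^{T\operatorname{Re}\lambda}|\ell x_0|\le c_0|\ell||x_0|e^{-\kappa T}$. Let $T\to\infty$.
\end{proof}

The next lemma is essentially due to Smirnov \cite{Smi}. We derive it from Brammer's theorem \cite{Bra}: if $\Omega$ is a closed convex cone, no left eigenvector of a matrix $A'$ vanishes on $\Omega$, and no real one is nonnegative on $\Omega$, then every state of $\dot x=A'x+v$, $v\in\Omega$, can be steered to $0$ in finite time.

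\begin{lemma}\label{clf}
Let $0<\kappa<\kappa_*$. There exist a polyhedral cone $Q$ with $\im B\subset Q\subset\Cc$, a continuous map $v^1:\R^n\to Q$, and a positive function $V\in C^\infty(\R^n\setminus0)$, such that $v^1$ and $V$ are positively homogeneous of degree one and
\begin{equation}\label{dec}
dV(x)\,(Ax+v^1(x))<-\kappa V(x),\quad x\ne0.
\end{equation}
Moreover, $\im A+Q=\R^n$.
\end{lemma}

\begin{proof}
Take $\kappa'\in(\kappa,\kappa_*)$ and put $A'=A+\kappa'I$. Apply Brammer's theorem on the quotient by the stable subspace of $A'$. It follows that each vector $\pm e_i$ starts a trajectory of $\dot x=A'x+v$, $v\in\Cc$, which tends to $0$. The convex hull $D$ of these trajectories and $0$ is a compact neighborhood of $0$. Let $p$ be its gauge.

Suppose $p(x)=1$, $\ell\in\partial p(x)$ and $\ell\ge0$ on $\Cc$. Then $x$ is a convex combination of points of the trajectories at which $\ell$ attains its maximum over $D$. Moving forward from such a point $x'$ shows that $\ell A'x'\le0$. Hence $\ell Ax\le-\kappa'p(x)$.

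Let $V$ be the gauge of a smooth convex body close to $D$. Under convergence of convex functions, limits of subgradients are subgradients. So, for a close enough approximation, $dV(x)Ax<-\kappa V(x)$ whenever $dV(x)\ge0$ on $\Cc$. Thus for each unit vector $x$ some $v\in\Cc$ satisfies $dV(x)(Ax+v)<-\kappa V(x)$. A finite partition of unity on the sphere gives $v^1$. Let $Q$ be generated by $\im B$ and the finitely many vectors used. The homogeneous map $Ax+v^1(x)$ has nonzero index, so it is onto.
\end{proof}

We now realize the vectors of $Q$ as additional inputs. Let $L$ be the span of $Q$ and $m=\dim L$. For a fixed $K\ge1$ put
$$D_\rho=\{(x,v):|x|\le\rho,\ v\in Q,\ |v|\le K|x|\}.$$

\begin{lemma}\label{virt}
There exist a map $F(x,v)=Ax+v+R(x,v)$ and continuous nonnegative functions $\Lambda(x,v)$, $\omega(x)$, defined on $D_\rho$ for small $\rho$ and vanishing at the origin, such that

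{\rm(a)} the Lipschitz constant of $R$ on $D_\rho$ tends to $0$ as $\rho\to0$;

{\rm(b)} $F(x,Bu)=f(x,u)$ and $\Lambda(x,Bu)=0$;

{\rm(c)} for small $x\ne0$ the vector $F(x,v)/(1+\Lambda(x,v))$ belongs to
$$P(x)=\conv\{f(x,u):|u|<\omega(x)\},$$
and the span of $P(x)$ has dimension at least $m$.
\end{lemma}

\begin{proof}
Let $c\in\Cc$. For large $k$ choose a finite sum $G^k(x)=\sum_j\beta_{kj}f(x,u_{kj})$ with $\beta_{kj}\ge0$, $|u_{kj}|<1/k$ and $|G^k(0)-c|<1/k$. Choose radii with $\rho_{k+1}<\rho_k/2$ so that
$$|G^k(x)-c|,\quad |x|\,\|dG^k(x)\|,\quad |x|\sum\nolimits_j\beta_{kj}$$
are less than $1/k$ for $|x|\le\rho_k$. Put $G_c=G^k$ for $\rho_{k+1}\le|x|\le\rho_k/2$. On the remaining annuli interpolate with cutoff functions whose gradients are $O(1/|x|)$. Then $G_c(x)$ is a nonnegative combination of velocities. As $x\to0$, the control values used tend to $0$, the total weight is $o(1/|x|)$, $G_c(x)\to c$, and $|x|\,\|dG_c(x)\|\to0$. In particular,
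\begin{equation}\label{lip}
|x'|\,|G_c(x)-G_c(x')|\le o(1)|x-x'|\quad\mbox{for }0<|x'|\le|x|\to0.
\end{equation}
Indeed, use the limit of $G_c$ if $|x-x'|\ge|x'|/2$, and the bound on $dG_c$ otherwise.

Triangulating the cone $Q\cap(\{0\}\times\R^{n-r})$, write $v\in Q$ as $v=Bu+\sum_i\alpha_i(v)c_i$. Here the $c_i\in Q$ are fixed, $u$ consists of the first $r$ coordinates of $v$, and the $\alpha_i\ge0$ are Lipschitz and vanish on $\im B$. Put
$$F(x,v)=f(x,u)+\sum\nolimits_i\alpha_i(v)G_{c_i}(x),\quad F(0,0)=0.$$
Let $\Lambda$ be the total weight in the sum. Let $\omega(x)$ exceed, for $x\neq0$, both $K|x|$ and the norms of all control values used at $x$. Then (b) and the inclusion in (c) hold. Property (a) follows from $f\in C^1$, (\ref{lip}) and $\alpha_i(v)=O(|x|)$. Finally, $F(x,\cdot)$ is bi-Lipschitz by (a), which gives the bound on the dimension.
\end{proof}

\section{Deformation of closed-loop fields}\label{s3}
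Let $Q$, $L$, $V$, $v^1$ be as above and suppose $m\ge2$. Put $E=\{y:Ay\in L\}$. Since $\im A+L=\R^n$, we have $\dim E=m$. We need a version of Hopf's degree theorem with a cone constraint.

\begin{lemma}\label{hopf}
There are $\delta\in(0,1)$ and $N\ge1$, depending only on $A$ and $Q$, with the following property. Let $w:E\to L$ satisfy $w(0)=0$, and let $w(y)+Ay$ have Lipschitz constant at most $\delta$. Let $h_0,h_1$ be continuous maps of equal degree from a punctured neighborhood of $0$ in $E$ to $L\setminus0$, with
$$h_i(y)+w(y)\in Q,\quad |h_i(y)|\le K_0|y|.$$
Then on a smaller punctured neighborhood they are joined by a nowhere zero homotopy $h_t$ with $h_t(y)+w(y)\in Q$ and $|h_t(y)|\le NK_0|y|$.
\end{lemma}

\begin{proof}
The constraints on $h_t(y)$ define a convex set $\mathcal K(y)\subset L$. Interiors are taken in $L$. Where $w(y)\in\operatorname{int}Q$, the origin is interior to $\mathcal K(y)$. There the constraints can be enforced by radial retraction onto $\mathcal K(y)$, which is continuous in $y$ and creates no zeros. If $Q=L$, the lemma therefore follows from Hopf's theorem.

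Let $Q\ne L$, so that $0\notin\operatorname{int}Q$. Since $\im A+Q=\R^n$, there is a unit vector $y_*\in E$ with $-Ay_*\in\operatorname{int}Q$. For small $\delta$ and a narrow closed circular cone $T$ about $y_*$, we have $w\in\operatorname{int}Q$ on $T\setminus0$, $-w\in\operatorname{int}Q$ on $(-T)\setminus0$, and
\begin{equation}\label{mono}
w(y)-w(y-sy_*)\in Q\quad\mbox{for all }y\in E,\ s\ge0.
\end{equation}
Choose $N$ so large that $y-(N-1)|y|y_*\in(-T)\setminus0$ for all $y\ne0$. Take a continuous $s(y)\in[0,(N-1)|y|]$ which vanishes on the ray through $y_*$ and equals $(N-1)|y|$ outside the interior of $T$. By (\ref{mono}), the nowhere zero homotopies $h_i(y-ts(y)y_*)$ respect the constraints. Outside the interior of $T$ their final maps $h_i'$ take values in $\operatorname{int}Q$. There we join $h_0'$ to $h_1'$ linearly.

It remains to define the homotopy for $y\in T$. The set of such pairs $(y,t)$ is the product of an $m$-dimensional disk and a radial interval. The map is already given on the product of the boundary sphere and this interval. Its degree on that sphere is $\pm(\deg h_1-\deg h_0)=0$. So it extends without zeros, and radial retraction finishes the proof.
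\end{proof}

\begin{lemma}\label{deform}
Let $u_0$ be as in {\rm(I)}, with $|u_0(x)|\le|x|$. For a suitable $K$ in Lemma~\ref{virt}, on a small punctured ball $M$ there is a continuous family of fields $X_t$, $0\le t\le1$, such that
\begin{equation}\label{hom}
X_t(x)\in P(x)\setminus0,\quad X_0(x)=f(x,u_0(x)),\quad dV\,X_1<-\kappa V.
\end{equation}
\end{lemma}

\begin{proof}
Put $v^0=Bu_0$ and choose $K'\ge1$ with $|v^i(x)|\le K'|x|$ for $i=0,1$. Set $K_0=2K'+\|A\|+1$ and $K=NK_0+\|A\|+1$. By Kirszbraun's theorem, extend $R$ from $D_\rho$ to $\R^n\times L$ with the same Lipschitz constant.

Write $x=y+\nu$ with $y\in E$, $\nu\in E^\perp$. The map $J(\nu,v)=A\nu+v$ is an isomorphism of $E^\perp\times L$ onto $\R^n$. For small $\rho$, the contraction principle shows that
\begin{equation}\label{zeros}
F(y+\nu,v)=0\quad\Longleftrightarrow\quad \nu=\eta(y),\ v=w(y),
\end{equation}
where $\eta(y)$ and $w(y)+Ay$ vanish at $0$ and have Lipschitz constants at most $\delta$. Put $e(y)=y+\eta(y)$ and $h_i(y)=v^i(e(y))-w(y)$. Then $|h_i(y)|\le K_0|y|$.

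Both fields $F(x,v^i(x))$ have an isolated zero of index $(-1)^n$. For $i=0$ this is (I). For $i=1$ it follows from (\ref{dec}), since $R(x,v^1(x))=o(|x|)$. By (\ref{zeros}), $h_i(y)\ne0$ for small $y\ne0$. In the identity
$$F(x,v)=J\bigl(\nu-\eta(y),v-w(y)\bigr)+\bigl[R(x,v)-R(e(y),w(y))\bigr]$$
the norm of the bracket is at most half that of the first term if $\rho$ is small. So we may delete the bracket, then replace $v^i(x)$ by $v^i(e(y))$, and then delete $\eta(y)$ from the first argument. Each operation is a linear homotopy without zeros outside the origin. The result is $J(\nu,h_i(y))$. By the product formula for degrees, $\deg h_0=\deg h_1$.

Take $h_t$ from Lemma~\ref{hopf} and put $v^t(e(y))=h_t(y)+w(y)$. This vector lies in $Q$ and has norm at most $K|e(y)|$. Extend $v^t$ to $M\times[0,1]$ with the given $v^0$, $v^1$ and with $(x,v^t(x))\in D_\rho$, using Tietze's theorem and the nearest point projection in $v$. By (\ref{zeros}), $F(x,v^t(x))\ne0$. The fields
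$$X_t(x)=F(x,v^t(x))/(1+\Lambda(x,v^t(x)))$$
satisfy (\ref{hom}) after shrinking $M$, because $X_1=Ax+v^1(x)+o(|x|)$.
\end{proof}

\section{Construction of positional controls}\label{s4}
In this section $M\subset\R^n$ is any open set, $V\in C^\infty(M)$, and $X_t$, $0\le t\le1$, is a continuous family of nowhere zero fields on $M$. We say that pairs $(\widetilde V,\widetilde X)$ of a given kind \emph{approximate} $(V,X_1)$ if for every continuous $\eps:M\to(0,\infty)$ there is such a pair with $\widetilde V\in C^\infty(M)$ and
$$|\widetilde V-V|+|d\widetilde V\,\widetilde X-dV\,X_1|<\eps\quad\mbox{on }M.$$
The constructions below are locally finite sequences of compactly supported changes. Hence it suffices to make the error of each change arbitrarily small.

\subsection{Controls oscillating in the state}
Let $U\subset\R^r$ be convex and let $f:M\times U\to\R^n$ be continuous. Let $W$ be a relatively open subset of $M\times U$ on which $f\ne0$, with fibers $W_x$. Call a point $x$ \emph{regular} if $W_x$ is path connected and either $0\notin\conv f(x,W_x)$ or the span of $f(x,W_x)$ has dimension at least three.

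\begin{lemma}\label{osc}
Let $X_0(x)=f(x,u_0(x))$, where $u_0$ is continuous with graph in $W$. Suppose that at each $x$ either $X_t(x)$ does not depend on $t$, or $x$ is regular and $X_t(x)\in\overline{\conv}\,f(x,W_x)$ for all $t$. Then $(V,X_1)$ is approximated by pairs $(\widetilde V,f(x,u(x)))$, where $u$ is smooth with graph in $W$.
\end{lemma}

\begin{proof}
\emph{Step 1: averaged controls.} Put $U_0=U$ and $U_{k+1}=C([0,1],U_k)$, with the uniform metric. These sets are convex. Identify $U_k$ with the constant paths in $U_{k+1}$. Define inductively the velocity of $a\in U_{k+1}$ by
$$f(x,a)=\int_0^1f(x,a(s))\,ds.$$
An element of $U_0$ is \emph{admissible} at $x$ if it lies in $W_x$. An element $a\in U_{k+1}$ is admissible if every $a(s)$ is admissible and
$$0\notin\conv\{f(x,a(s)):0\le s\le1\}.$$
Admissibility is an open condition on $(x,a)\in M\times U_k$ and implies $f(x,a)\ne0$. It is preserved when $a$ is replaced by $a\circ\sigma$ with any continuous $\sigma:[0,1]\to[0,1]$.

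\emph{Step 2: a fixed regular point.} Write $\bar a=f(x,a)$. Call admissible elements $a,b$ \emph{linked} if they are joined by a path $\gamma$ of admissible elements of some $U_k$ such that the convex hull of its velocities omits $0$. Put
$$\sigma_t(s)=\min\{1,\max\{0,(s-1+(1+\delta)t)/\delta\}\}.$$
Then $t\mapsto\gamma\circ\sigma_t$ is a path of admissible elements from $a$ to $b$ with velocities $(1-t)\bar a+t\bar b+O(\delta)$. We call it a straightened path. Concatenating two straightened paths gives the rule

\smallskip
$(*)$ if $b$ is linked to $a$ and to $c$, and $0\notin\conv\{\bar a,\bar b,\bar c\}$, then $a$ is linked to $c$.
\smallskip

An admissible $a\in U_{k+1}$ is joined to $a(0)$ through the elements $s\mapsto a(ts)$, and $W_x$ is path connected. Subdividing paths, we see that any two admissible elements are joined by a finite chain of links.

We claim that $a$ and $b$ are linked whenever $0\notin[\bar a,\bar b]$. This is clear if $0\notin\conv f(x,W_x)$. Otherwise, suppose that a shortest chain $a=a_0,\ldots,a_p=b$ has $p\ge2$. By $(*)$, each set $\conv\{\bar a_{i-1},\bar a_i,\bar a_{i+1}\}$ contains $0$, while the segments $[\bar a_i,\bar a_{i\pm1}]$ do not. Hence consecutive pairs are linearly independent and consecutive triples are dependent. So all $\bar a_i$ lie in one two-dimensional subspace $\Pi$.

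By regularity, some chain leads from $a$ to an element with velocity outside $\Pi$. Let $c$ be the first such element of that chain. If $c$ is linked to one end of a link with both end velocities in $\Pi$, then by $(*)$ it is linked to the other end. Thus $c$ is linked to $a_0$, and then to $a_1,\ldots,a_p$. Since $0\notin\conv\{\bar a,\bar c,\bar b\}$, the rule $(*)$ links $a$ to $b$. This contradiction proves the claim.

Consequently the closure of the set of admissible velocities contains every segment $[\bar a,\bar b]$ which avoids $0$. It also contains the segments through $0$: first move $\bar a$ slightly towards a velocity outside their line, and pass to the limit. So this closure is convex and contains $\overline{\conv}\,f(x,W_x)$.

\emph{Step 3: following the family $X_t$.} A \emph{section} is a map $a(x)$, admissible at each $x$, which on every relatively compact open subset of $M$ is a continuous map into some $U_k$. Let $\eta$ be continuous with $0<2\eta(x)<\min_t|X_t(x)|$. We construct a section with $|f(x,a(x))-X_1(x)|<\eta(x)$.

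Take a locally finite partition of unity $\psi_j$ with compact supports. Put $\tau_j=\psi_1+\dots+\psi_j$ and $Y_j(x)=X_{\tau_j(x)}(x)$. Splitting each $\psi_j$ into equal parts, we may assume $|Y_j-Y_{j-1}|<\eta$. Start with $a=u_0$, and suppose inductively that $|f(x,a(x))-Y_{j-1}(x)|<\eta(x)$. The open ball $O(x)$ of radius $2\eta(x)$ about $Y_j(x)$ contains $f(x,a(x))$ and omits $0$.

Let $x_0\in\operatorname{supp}\psi_j$. There is a path of admissible elements with velocities in $O(x_0)$ from $a(x_0)$ to some $b$ with $|f(x_0,b)-Y_j(x_0)|<\eta(x_0)$. If $X_t(x_0)$ is constant, take the constant path; otherwise use Step 2. For $x$ near $x_0$, precede this path by the segment from $a(x)$ to $a(x_0)$. The resulting path has the same properties at $x$.

Cover $\operatorname{supp}\psi_j$ by finitely many such small neighborhoods. Denote the paths by $\gamma_i(x,t)$, $0\le t\le1$, and their ends by $b_i$; we regard them as lying in one $U_k$. Take continuous $\rho_i\ge0$, compactly supported in these neighborhoods, with $\sum\rho_i\le1$ and with equality on $\operatorname{supp}\psi_j$. Put $s_i=\rho_1+\dots+\rho_i$ and
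$$a'(x)(s)=\gamma_i\Bigl(x,\min\Bigl\{1,\frac{s-s_{i-1}(x)}{\delta},\frac{s_i(x)-s}{\delta}\Bigr\}\Bigr),\quad s_{i-1}(x)<s<s_i(x).$$
For all other $s$ put $a'(x)(s)=a(x)$. This is a section, since the velocities along $a'(x)$ lie in $O(x)$. It equals $a$ outside a compact set, and
$$f(x,a'(x))=\sum\rho_if(x,b_i)+\Bigl(1-\sum\rho_i\Bigr)f(x,a(x))+O(\delta).$$
Where $\sum\rho_i<1$ we have $Y_j=Y_{j-1}$. Hence $|f(x,a'(x))-Y_j(x)|<\eta(x)$ for small $\delta$. The neighborhoods can be chosen so that the process is locally finite, and its limit is the required section.

\emph{Step 4: removing the averages.} Let a section $a$ take values in $U_{k+1}$ near a given point. By admissibility there are a ball $\mathcal O$ about this point and a row vector $\xi$ with $\xi f(x,a(x)(s))>0$ on $\overline{\mathcal O}\times[0,1]$. Let $\chi:M\to[0,1]$ be a cutoff function compactly supported in $\mathcal O$. We change $a$ and $V$ in $\mathcal O$ so that $a(x)\in U_k$ wherever $\chi=1$.

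For $c\in[0,1]$ let $\Phi_c$ be the distribution function of $(1-c)s+cs'$, where $s,s'$ are independent and uniform on $[0,1]$. Put
$$\sigma_{c,\theta}(s)=\Phi_c\bigl((1-c)s+2c\operatorname{dist}(\theta,\mathbb Z)\bigr).$$
This function is jointly continuous. It equals $s$ for $c=0$ and is independent of $s$ for $c=1$. For each $c$ it is uniformly distributed as a function of $(s,\theta)\in[0,1]^2$. Therefore
$$Z(x,\theta)=f\bigl(x,a(x)\circ\sigma_{\chi(x),\theta}\bigr)$$
is $1$-periodic in $\theta$, has mean $X(x)=f(x,a(x))$, and satisfies $\xi Z>0$. Let $\theta(x,t)$ be the inverse of the function $t=\int_0^\theta\xi Z(x,\theta')\,d\theta'/\xi X(x)$. The continuous function
$$q(x,t)=\frac{dV(x)\,(Z-X)}{\xi Z}\Big|_{\theta=\theta(x,t)}$$
is $1$-periodic with zero mean in $t$, and vanishes where $\chi=0$. Mollify it to a uniformly close smooth $\tilde q$, periodic with zero mean and compactly supported in $\mathcal O$ with respect to $x$. Put
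$$V'(x)=V(x)-\delta\int_0^{\xi x/\delta}\tilde q(x,t)\,dt,\qquad a'(x)=a(x)\circ\sigma_{\chi(x),\theta(x,\xi x/\delta)}.$$
Then $V'-V=O(\delta)$ and
$$dV'f(x,a'(x))=dV\,Z-\tilde q\,\xi Z+O(\delta)=dV\,X+(q-\tilde q)\,\xi Z+O(\delta).$$
The error is arbitrarily small if we choose first $\tilde q$ and then $\delta$.

This operation only reparametrizes $a(x)$. So it leaves constant paths unchanged and preserves the separating vectors $\xi$ chosen for other balls. Finitely many operations therefore lower the index $k+1$ to $k$ near a given compact set. Repeating this on nested neighborhoods, we make $a$ take values in $U$ on that set. Do this along a locally finite compact cover of $M$; values already in $U$ never change. We obtain a continuous control with graph in $W$. Since $U$ is convex and all inequalities are strict, it can be smoothed by a partition of unity.
\end{proof}

\subsection{Passing through a submanifold}
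The next lemma allows us to use Lemma~\ref{osc} when the nonregular points lie on a submanifold. It uses the logarithmic cutoff familiar from local flexibility arguments \cite{BH}.

\begin{lemma}\label{turn}
Let $S$ be a smooth submanifold which is closed in $M$; a discrete set is allowed. Suppose that for each $y\in S$ either $X_t(y)\notin T_yS$ for all $t$, or $X_t$ is independent of $t$ near $y$. Then $(V,X_1)$ is approximated by pairs $(\widetilde V,X_{\tau(x)}(x))$, where $\tau:M\to[0,1]$ is continuous and vanishes near $S$.
\end{lemma}

\begin{proof}
Take a locally finite partition of unity $\psi_j$ on $M$ with compact supports. Start with $\tau=1$, and at the $j$-th step replace $\tau$ by
$$\tau'=\tau-\psi_j\,\chi(\operatorname{dist}(x,S)).$$
Here $\chi:[0,\infty)\to[0,1]$ is smooth, equals $1$ near $0$, vanishes on $[\delta,\infty)$, and satisfies $|\rho\chi'(\rho)|\le\delta$; the number $\delta$ depends on the step. The limit function takes values in $[0,1]$ and vanishes near $S$. We describe the change of the current function $V$ at one step.

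For $y\in S$ and $s\in[0,1]$ put $Y_s(y)=X_{\tau(y)-s\psi_j(y)}(y)$, and let $Y_s^\perp$ be its component normal to $S$. Define
$$q(y,s)=\frac{dV(y)(Y_0-Y_s)}{|Y_s^\perp|^2}\,Y_s^\perp,$$
with $q=0$ where the family $X_t$ is locally independent of $t$. This normal field is continuous, has compact support, vanishes for $s=0$, and satisfies $dV\,Y_s+(q,Y_s)=dV\,Y_0$. Approximate it uniformly by a smooth normal field $\tilde q$, with slightly larger support, which vanishes for $s=0$.

Near $S$ write $x=y+\nu$, with $y\in S$ and $\nu$ normal, and put
$$V'(x)=V(x)+\bigl(\tilde q(y,s),\nu\bigr),\quad s=\chi(|\nu|).$$
Then $V'-V=O(\delta)$ and $dV'=dV+(\tilde q(y,s),\cdot\,)+O(\delta)$. Hence, uniformly as $\delta\to0$,
$$dV'X_{\tau'}-dV\,X_\tau=(\tilde q-q,Y_s)+o(1).$$
This error is arbitrarily small.
\end{proof}

After applying Lemma~\ref{turn} we replace $V$ by $\widetilde V$ and $X_t(x)$ by $X_{t\tau(x)}(x)$. The new family starts at the same $X_0$, takes no new values at any point, and is independent of $t$ near $S$.

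\section{Main result}\label{s5}
\begin{theorem}\label{main}
Let $f$ be $C^1$ near the origin, $f(0,0)=0$ and $\operatorname{rank}f_u(0,0)=r$. If $r=1$, suppose in addition that $f$ is analytic, that its zero set has dimension at most one near the origin, and that the span of the vectors $\partial_u^kf(0,0)$, $k\ge1$, is not two-dimensional.

Then the system {\rm(\ref{sys})} is locally exponentially stabilizable by a continuous positional control if and only if condition {\rm(I)} holds and $\kappa_*>0$. In this case every rate $\kappa\in(0,\kappa_*)$ is attained by a positional control which is $C^\infty$ outside the origin, and no rate greater than $\kappa_*$ is attainable.
\end{theorem}

\begin{proof}
Necessity and the bound on the rate follow from the index theorem quoted in the introduction and Lemma~\ref{nec}.

Suppose (I) holds and $0<\kappa<\kappa_*$. It suffices to find a positional control $u$ and a smooth function $\widetilde V$ on a punctured ball such that
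\begin{equation}\label{goal}
V/2<\widetilde V<2V,\qquad d\widetilde V(x)f(x,u(x))<-\kappa\widetilde V(x),
\end{equation}
where $V$ is given by Lemma~\ref{clf}. Indeed, $\widetilde V$ is then comparable to $|x|$, no solution can leave the origin, and all solutions starting near it decay with rate $\kappa$. As (\ref{goal}) is strict, the control can be smoothed outside the origin after returning from (\ref{nf}) to the original variables.

If $m=r$, then $v^1(x)=Bu(x)$ for a positional control $u$, and (\ref{goal}) holds with $\widetilde V=V$. So assume $m>r$. In the form (\ref{nf}), we may replace $u_0$ by any positional control which is a positive multiple of it at each point of $\Gamma\setminus0$, since the linear homotopy between the two controls creates no zeros. Thus we may assume $|u_0(x)|\le|x|$. Lemma~\ref{deform} then gives a family (\ref{hom}). Put
$$W=\{(x,u):x\in M,\ |u|<\omega(x),\ f(x,u)\ne0\}.$$
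The fiber $W_x$ is a ball for $x\notin\Gamma$ and a punctured ball for $x\in\Gamma$. Also, $P(x)\subset\overline{\conv}\,f(x,W_x)$.

\emph{The case $r\ge2$.} All fibers are path connected and $m\ge3$. By Lemma~\ref{virt}(c) every point is regular, and Lemma~\ref{osc} gives (\ref{goal}). The control tends to $0$ at the origin because $|u(x)|<\omega(x)$.

\emph{The case $r=1$.} Since $m\ge2$ and $f$ is analytic, the vectors $\partial_u^kf(0,0)$ span more than a line. By assumption they then span at least three dimensions. So for small $x$ the curve $u\mapsto f(x,u)$, restricted to any small interval, has an affine hull of dimension at least three. In particular, all points outside $\Gamma$ are regular.

For small $M$, the set $\Gamma'=\Gamma\cap M$ is a closed submanifold consisting of finitely many half-branches $\gamma(s)$, $s>0$, with $\gamma$ analytic at $s=0$. On each of them $u_0$ has constant sign. Before applying Lemma~\ref{deform}, we may therefore arrange that $u_0=\pm c|x|^2$ on this branch, with $c\in(0,1]$ of our choice. Choose $c$ so that the analytic function
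$$s\mapsto f\bigl(\gamma(s),\pm c|\gamma(s)|^2\bigr)\wedge\gamma'(s)$$
is not identically zero. This is possible because the velocities at a point of the branch do not lie on a line. After shrinking $M$, the field $X_0$ is nowhere tangent to $\Gamma'$.

Next we put the family in general position. Using a fine, locally finite, smooth partition of unity $\psi_i$ on $M\times[0,1]$, approximate $X_t$ by
$$Y_t(x)=\sum_i\psi_i(x,t)\sum_j\beta_{ij}f(x,u_{ij})\in P(x).$$
Here the inner sums are finite, the $u_{ij}$ and $\beta_{ij}>0$ are constants, and $\sum_j\beta_{ij}=1$. By including terms of small weight, we arrange that on $\operatorname{supp}\psi_i$ the vectors $f(x,u_{ij})$ have an affine hull of dimension at least three. On the surface $\Gamma'\times[0,1]$, consider the component of $Y_t(x)$ normal to $\Gamma'$. Its derivative with respect to the weights has rank at least two everywhere. Apply the parametric transversality theorem locally to two suitable coordinates of this component. It shows that, for almost all weights near the chosen ones, the zeros of the component are isolated.

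Replace $X_t$ by the segment from $X_0$ to $Y_0$ followed by the family $Y_t$. If the approximation is close enough, (\ref{hom}) persists and the fields on the segment are nowhere tangent to $\Gamma'$. So the points of $\Gamma'$ at which some $X_t$ is tangent to $\Gamma'$ form a closed discrete set $S\subset M$.

Apply Lemma~\ref{turn} to $S$; its hypothesis is just $X_t\ne0$. The new family is independent of $t$ near $S$, so Lemma~\ref{turn} now applies to $\Gamma'$. After this second application the family is independent of $t$ at every nonregular point. Lemma~\ref{osc} gives (\ref{goal}), again with $|u(x)|<\omega(x)$.
\end{proof}

Condition (I) is often easy to decide.

\begin{corollary}\label{cor}
Let the assumptions of Theorem~\ref{main} hold.

{\rm(a)} If $\operatorname{rank}(A,B)=n$, an exponentially stabilizing continuous positional control exists if and only if $\kappa_*>0$.

{\rm(b)} Suppose $f$ is analytic and $df$ has rank $n$ at all zeros of $f$ near the origin, except possibly the origin itself. Then such a control exists if and only if $\kappa_*>0$ and the origin is not an isolated zero of $f$.
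\end{corollary}

\begin{proof}
In the form (\ref{nf}), the homotopy $(u_0(x),g(x,tu_0(x)))$ shows that the index in (I) equals that of $(u_0(x),g(x,0))$. Changing the sign of one component of $u_0$ reverses it. So (I) holds as soon as the index $\pm1$ is attainable.

In case (a), $g_x(0,0)$ has rank $n-r$, and a linear $u_0$ makes this map a local diffeomorphism.

In case (b), if $\Gamma=\{0\}$, then the map is homotopic to $(0,g(x,0))$ and its index is zero. Otherwise, by the curve selection lemma, $\Gamma$ contains an analytic half-branch $\gamma$ which meets each small sphere once and transversally. Choose a smooth $q:M\to\R^{r-1}$ such that $(q,g(\cdot,0))$ is a submersion along $\gamma$ and has zero set $\gamma$ in a neighborhood $T$ of $\gamma$. Choose a smooth function $p$ which is positive on $\gamma$ and negative outside $T$. The map $(p,q,g(\cdot,0))$ has no zeros in $M$. On a small sphere it takes the direction $e_1$ exactly once, and this is a regular value. So its degree is $\pm1$. Multiplying $(p,q)$ by a small positive function gives $u_0$.
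\end{proof}

\section{Examples}\label{s6}
\subsection{Computation of the cone}
The dual cone of $\Cc$ is the closure of the set of $\ell$ for which $\ell f(0,u)$ has a local minimum at $u=0$. Let $r=1$ and let $f$ be analytic. Denote by $k_1<k_2<\cdots$ the orders at which the derivative $b_i=\partial_u^{k_i}f(0,0)$ is independent of the preceding derivatives. If $k_{p+1}$ is the first even order, this description gives
$$\Cc=\operatorname{span}\{b_1,\ldots,b_p\}+\R_+b_{p+1}.$$
If all the orders are odd, $\Cc$ is the span of all the $b_i$.

For (\ref{ex}) we obtain $\Cc=\R^n$ and $\kappa_*=+\infty$, while $A=I$. By Theorem~\ref{main} and Corollary~\ref{cor}(a), every rate is attainable when $n\ge3$.

For the system
$$\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=u_1u_2+x_1^2+x_2^2+ax_3^2,\quad a\ne0,$$
we have $A=0$ and $\Cc=\R^3$. By Corollary~\ref{cor}(b), it is exponentially stabilizable exactly when $a<0$.

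\subsection{The exceptional planar case}
For $n=2$ the system (\ref{ex}) satisfies (I) and $\kappa_*=+\infty$, and its zero set is a curve. We show that it is not exponentially stabilizable. So the restriction on the span in Theorem~\ref{main} cannot be omitted.

We use the following fact: the velocity of a simple regular $C^1$ arc in the plane is somewhere a positive multiple of its chord $d$. Indeed, suppose not. Then the time spent on the line of the chord contributes nothing positive to the displacement along $d$. So some excursion from this line has positive displacement. Closing it by a segment gives a Jordan curve in a strip, which runs along one side of the strip in the direction $-d$. Where it touches the other side, it runs in the direction $d$, a contradiction.

Suppose a positional control stabilizes the system with constant $c_0$. Follow a trajectory from $(0,\rho)$ until it first reaches $x_2=\rho/2$. This is a simple regular arc in the disk $|x|\le c_0\rho$. At some point of it, therefore, $\dot x_2<0$ and $|\dot x_2|\ge|\dot x_1|/(2c_0)$. But $\dot x_2<0$ forces $u<-(\rho/2)^{1/3}$. For small $\rho$ this gives $|\dot x_1|\ge|u|/2$ and $|\dot x_2|\le|u|^3\le2u^2|\dot x_1|$. Since $u\to0$ as $\rho\to0$, we have a contradiction.

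\section{One-step and two-step synthesis for systems of special form}\label{s7}
\subsection{Chains of integrators}
Write (\ref{chains}) as $\dot z=A_0z+B_0H(z,u)$, with blocks $z^i=(y_i,\ldots,y_i^{(n_i-1)})$. Let $H$ be continuous and let $u$ range over a closed convex set $U$, for example an interval. In this section controls need not be continuous at the origin, and trajectories are stopped there. Assume that for some $d>0$
\begin{equation}\label{ball}
n_1,\ldots,n_m\ge2,\qquad\{v\in\R^m:|v|\le d\}\subset\conv H(z,U)\quad\mbox{for all }z.
\end{equation}
Identify $E=\ker A_0$ with the space $\R^m$ of positions $y$.

We recall the controllability function \cite{KS}; see also \cite[\S3.1]{KSS}. Put
$$N(\Theta)=\int_0^\Theta(1-t/\Theta)e^{-A_0t}B_0B_0^*e^{-A_0^*t}\,dt.$$
For $a_0>0$, the equation $2a_0\Theta=(N^{-1}(\Theta)z,z)$ defines a continuous, proper, positive definite function $\Theta(z)$ which is smooth for $z\ne0$. For small $a_0$, the control $v^1(z)=-\frac12B_0^*N^{-1}(\Theta(z))z$ satisfies $|v^1|\le d$. Along $X_1=A_0z+B_0v^1(z)$ we have $\dot\Theta=-1$.

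\begin{theorem}\label{glob}
Assume {\rm(\ref{ball})}.

{\rm(a)} A continuous control $u:\R^n\setminus0\to U$ making the origin globally asymptotically stable exists if and only if there is a continuous $u_0:E\setminus0\to U$ such that $H(y,u_0(y))$ has no zeros and has degree $(-1)^m$. In this case, for each $\eps>0$ there is a smooth such control which steers every $z$ to the origin in time at most $(1+\eps)\Theta(z)$.

{\rm(b)} Let $m\ge2$, and let $H_1(z,u^+(z))>0$ for some continuous $u^+:\R^n\setminus0\to U$. Then there is a smooth control on $\{z^1\ne0\}$, with values in $U$, whose trajectories stay in this set until they reach the origin in finite time. Every other nonzero state enters this set at once under $u^+$. Thus two steps suffice.
\end{theorem}

\begin{proof}
Since $\im A_0\cap\im B_0=0$, a field $A_0z+B_0v(z)$ can vanish only on $E$. Suppose it has no zeros in $\R^n\setminus0$. Deform $v(z)$ linearly to $|y|v(y)/|v(y)|$, extended by $0$ at $y=0$, where $y$ is the projection of $z$ to $E$. This shows that the degree of the field equals the degree of $v|_E$ up to a fixed sign. The linear control giving each block the characteristic polynomial $(s+1)^{n_i}$ has $v|_E=-y$. Hence the field has degree $(-1)^n$ exactly when $v|_E$ has degree $(-1)^m$. An asymptotically stable field on $\R^n\setminus0$ becomes continuous at $0$ after multiplication by a small positive function. So the index theorem gives the necessity in (a), and also $\deg v^1|_E=(-1)^m$.

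For sufficiency, let $M=\R^n\setminus0$ and extend $u_0$ continuously to a map $M\to U$. Retract $v^0(z)=H(z,u_0(z))$ radially into the ball $|v|\le d$. On $E\cap M$, join the result to $v^1$ in the punctured ball by Hopf's theorem. Extend this homotopy to $M$, with values in the ball and the given end maps. Altogether we obtain $v^t(z)\in\conv H(z,U)$ with $v^t\ne0$ on $E\cap M$.

The fields $X_t=A_0z+B_0v^t(z)$ have no zeros. They are nowhere tangent to $E\cap M$, because all $n_i\ge2$. Let $W$ be the set of all pairs $(z,u)$ with nonzero velocity. Outside $E$ we have $W_z=U$ and the convex hull of the velocities omits $0$, so these points are regular. Apply Lemma~\ref{turn} with $S=E\cap M$ and $V=\Theta$, and then Lemma~\ref{osc}. For any $\delta\in(0,1)$ we get a smooth control and a function $\widetilde V$ with $|\widetilde V-\Theta|<\delta\Theta$ whose derivative along trajectories is less than $-1+\delta$. This proves (a).

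For (b), take $M=\{z^1\ne0\}$ and $u_0=u^+$. Now $E\cap M$ consists of two half-spaces and $m\ge2$, so the homotopy $v^t$ exists without any degree condition. Put $p_j=\Theta^{j-n_1-1}z^1_j$ for $j=1,\ldots,n_1$. The equation defining $\Theta$ gives $|p|\le c$ for a constant $c$, and the first component of $v^1$ is a linear function of $p$. Hence $\dot p=Gp/\Theta$ along $X_1$, with a constant matrix $G$. Choose $\beta>0$ with $\beta\|G\|\le1/2$. The function $V=\Theta\,(c/|p|)^\beta$ then satisfies $dV\,X_1\le-1/2$ on $M$.

The same two lemmas give a smooth control and a function $\widetilde V$ with $V/2<\widetilde V<2V$ whose derivative along trajectories is less than $-1/4$. So each trajectory exists in $M$ only for a finite time and eventually leaves every compact subset of $M$, while $V$ stays bounded. The sets $\{V\le b,\ \Theta\ge a\}$, $a>0$, are compact in $M$. Therefore $\Theta\to0$ along the trajectory.
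\end{proof}

For example, consider $y_i^{(n_i)}=u^{2i-1}$, $|u|\le1$, with $m\ge2$ and all $n_i\ge2$. Any $u_0$ as in (a) would have constant sign, so the degree would be zero. Thus no single continuous control stabilizes this system, while two steps suffice for every $m$.

\subsection{Stopping a two-link pendulum in one step}
The pendulum of \cite[\S6]{KSS} has the equations $\ddot\varphi=g_1+\alpha u^3$, $\ddot\psi=g_2+u$, where $g_1,g_2$ are smooth functions of the state. At zero angular velocities
$$g_1=-\frac{g\,(m_1\sin\varphi+m_2\sin(\varphi-\psi)\cos\psi)}{l_1\Delta},\qquad
g_2=\frac{g\,(m_1+m_2)\sin(\varphi-\psi)\cos\varphi}{l_2\Delta}.$$
Here $\Delta=m_1+m_2\sin^2(\varphi-\psi)$, the $m_i$ and $l_i$ are the masses and lengths, and $g$ is the acceleration of gravity. For $\alpha\ne0$ the convex hull of the curve $(\alpha u^3,u)$ is $\R^2$, so (\ref{ball}) holds with $U=\R$.

Let $s(\psi)$ be the point of $[-\pi/2,\pi/2]$ nearest to $\psi$, and put $u_0=-g_2+\varphi-s(\psi)$ on $E$. The second component of $H(y,u_0(y))$ is $\varphi-s(\psi)$. Where it vanishes, either $\varphi=\psi$ or $\varphi=\pm\pi/2$. There $g_2=u_0=0$, and the first component equals $-(g/l_1)\sin\varphi$ with $|\varphi|\le\pi/2$. So the origin is the only zero. The Jacobian determinant at the origin is $g/l_1>0$, and the degree is $1=(-1)^2$.

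By Theorem~\ref{glob}(a), for all positive masses and lengths and every $\alpha\ne0$, one control which is smooth on $\R^4\setminus0$ stops the pendulum from every initial state in finite time. It can be taken bounded on bounded sets. For this, substitute $u=\omega(z)\tilde u$, $|\tilde u|\le1$, with a sufficiently large smooth function $\omega$, before applying the theorem.

\end{document}
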